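# Random factors distort the correlation structure like a Gaussian matrix of variance 1/k + 3/(k+d)

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random factor model represents time-series of length $d$ by $k$ factors drawn independently of the data. Tanskanen, Lukkarinen and Vatanen showed that, with Gaussian factors, one given covariance has relative error above $\varepsilon$ with probability at most $8/(k\varepsilon^2)$. We determine the error to leading order, from above and from below, for a whole data set at once. For any i.i.d. subgaussian factors and any ratio $k/d$, the largest error among $e^{o(k)}$ covariances is that of a symmetric Gaussian matrix with off-diagonal variance $1/k+3/(k+d)$. This gives an exponential tail with the exact constant, the sharp number of factors for a correlation matrix, and the precise extent of universality. For rotation invariant models with a general spectrum, we also find the largest error over arbitrary infinite families of portfolios. This identifies the best accuracy available to an unbiased, data-independent factor model.

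## 1 Introduction

### 1.1 Many vectors in a high-dimensional space

A suitably scaled random map of rank $k$ changes the inner product of two unit vectors by about $k^{-1/2}$, however large the dimension is. The covariance of two centered time-series is an inner product, so it is nearly preserved. A data set, however, contains many pairs of time-series and still more portfolios. The largest error among them depends on the far tail of each error and on the dependence between the errors.

### 1.2 Random factor models

Tanskanen, Lukkarinen and Vatanen (2016), cited below as TLV, introduced the random factor model (RFM). It replaces a time-series $u\in\mathbb R^d$ by $Pu=aB^TBu$, where the $k$ rows of the random matrix $B$ are the factors. For Gaussian $B$, centered $u,v$ and $a^{-2}=k(k+d)$, their main theorem shows that the sample covariance is preserved in expectation and that
$$\mathbb P\big[|C_{Pu,Pv}-C_{u,v}|\ge\varepsilon\sigma_u\sigma_v\big]\le \frac{8}{k\varepsilon^2}.\tag{1}$$

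To cover $N$ time-series, (1) needs $k$ of order $N^2/\varepsilon^2$. TLV note that the estimate may be improvable. They also find numerically that the distribution of $B$ hardly matters, and they expect non-Gaussian corrections to the variance to be of lower order.

### 1.3 Random projections and random matrices

Much is known about the one-step projection $u\mapsto Bu$. Gordon (1988) and Liaw et al. (2017) bound its distortion on a set by the Gaussian width of the set. Tadić et al. (2024) give precise tails for inner products and cosines. Exact leading constants are known for orthonormal families (Cai and Jiang, 2012), ellipsoids (Han, 2022) and sparse vectors (Cai et al., 2019; Dong et al., 2026).

These results concern $B^TB$, which is a sum of independent matrices. Covariances in the RFM involve its square. Bai et al. (2007) and Pan and Zhou (2008) prove central limit theorems for quadratic forms in functions of $B^TB$ when $k$ and $d$ are proportional, and the latter exhibit a fourth-cumulant term. Bloemendal et al. (2014) give high-probability bounds that lose a small power of the dimension. For Gaussian $B$, concentration on the sphere readily gives an exponential version of (1) with an unspecified constant. None of these identifies the largest error over a data set.

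For rotation invariant matrices with a prescribed spectrum, the closest work is that of Meckes and Meckes (2020). They show that a slowly growing number of linear functionals is jointly almost Gaussian. We need exponentially or infinitely many.

### 1.4 This study

We replace (1) by a two-sided estimate of the largest error, with the exact leading constant. It holds for non-Gaussian factors and uniformly in $d$. We then allow other ways of computing the loadings and find the best one.

Section 2 describes the results, and Section 3 evaluates them for the dimensions used by TLV. Section 4 treats universality, and Section 5 discusses the limits of the results. Appendix A proves the main theorem. Appendix B proves the theorem on rotation invariant models.

## 2 Random factor model

### 2.1 Notations

| Parameter | Description |
|---|---|
| $d\ge4$, $n=d-1$ | Length of a time-series, dimension after centering |
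| $N$ | Number of time-series |
| $k$, $k_*$ | Actual and effective number of factors |
| $\kappa$ | Excess kurtosis of the factor entries |

Let $H\subset\mathbb R^d$ be the space of zero-mean vectors and $\Pi$ the orthogonal projection onto it. The sample covariance is $C_{x,y}=\Pi x\cdot\Pi y/n$, and $\sigma_x^2=C_{x,x}$. For a matrix $A$ we write $A(u,v)=u\cdot Av$. The error of a linear model $P$ is the symmetric operator $\Delta$ on $H$ defined by
$$\Delta(u,v)=\Pi Pu\cdot\Pi Pv-u\cdot v .$$
For unit vectors this equals $(C_{Pu,Pv}-C_{u,v})/(\sigma_u\sigma_v)$, the relative error in (1).

A *pair* is an ordered pair of non-random vectors in the unit ball of $H$. The width of a set $S$ is $w(S)=\mathbb E\sup_{u\in S}|g\cdot u|$, where $g$ is a standard Gaussian vector. The letters $c,C$ denote positive constants that may change from line to line.

### 2.2 The model and its Gaussian counterpart

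The entries of $B\in\mathbb R^{k\times d}$ are i.i.d. with mean zero and variance one, and $\mathbb E\exp(B_{11}^2/K^2)\le2$. Put $\kappa=\mathbb EB_{11}^4-3\ge-2$. We use the unbiased normalization found by TLV,
$$P=aB^TB,\qquad a^{-2}=k(k+\nu),\qquad \nu=d+\kappa(1-1/d).$$
Define
$$\frac1{k_*}=\frac1k+\frac3{k+d},\qquad \kappa_*=\kappa\,\frac{(2k+d)^2}{(k+d)(4k+d)} .$$
Then $k/4\le k_*\le k$, and $\kappa_*$ lies between $8\kappa/9$ and $\kappa$.

Let $G$ be a symmetric $d\times d$ matrix whose entries on and above the diagonal are independent centered Gaussians. Their variance is $1$ off the diagonal and $2+\kappa_*$ on it. For a set $T$ of pairs, put
$$\gamma(T)=\mathbb E\sup_TG(u,v),\qquad \tau(T)^2=\sup_T\operatorname{Var}G(u,v).$$
We write $G_0$ and $\gamma_0$ when $\kappa=0$. For a single pair of unit vectors with correlation $\rho=u\cdot v$,
$$\tau^2=1+\rho^2+\kappa_*\sum_mu_m^2v_m^2.\tag{2}$$

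### 2.3 Covariance preservation

Let $T$ be finite, $t\ge1$ and $t+\ln|T|\le k$. Theorem A.1 states that, with probability at least $1-Ce^{-t}$,
$$\Big|\max_T\Delta-\frac{\gamma(T)}{\sqrt{k_*}}\Big|\le\tau(T)\sqrt{\frac{2t}{k_*}}+C\Big(\frac{t+\ln|T|}{k}\Big)^{2/3}.\tag{3}$$
Absolute errors are covered by including $(-u,v)$ in $T$ together with $(u,v)$.

The constant in the first error term is exact. For one pair with $\tau$ bounded away from zero, if $\varepsilon\to0$ and $k\varepsilon^2\to\infty$, then
$$\ln\mathbb P\big[|\Delta(u,v)|\ge\varepsilon\big]=-(1+o(1))\frac{k_*\varepsilon^2}{2\tau^2}.\tag{4}$$
For Gaussian factors there is also a fully explicit replacement for (1). For every $\varepsilon>0$,
$$\mathbb P\big[|C_{Pu,Pv}-C_{u,v}|\ge\varepsilon\sigma_u\sigma_v\big]\le6\exp\Big(-\frac{k_*}{4}\ln^2(1+\varepsilon)\Big).\tag{5}$$
By (4) with $u=v$, the constant $1/4$ cannot be increased.

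### 2.4 Correlation preservation

A correlation coefficient is also affected by the errors in the two volatilities. Corollary A.2 gives the counterpart of (3) for the largest error $\mathcal E$ in the correlation matrix of any data set. In particular, if $\kappa\le0$, $N\to\infty$ and $\ln N=o(k)$, then with probability tending to one
$$\mathcal E\le(2+o(1))\sqrt{\Big(\frac1k+\frac3{k+d}\Big)\ln N}.\tag{6}$$
Equality holds for every family of uncorrelated time-series. The threshold for a small worst-case error $\varepsilon$ is therefore $k_*\sim4\varepsilon^{-2}\ln N$.

### 2.5 Portfolios and comparison of factor models

The normalized return series of a class of portfolios form a set $S$ that is usually infinite. Theorem A.1 bounds the error on $S\times S$ by a multiple of $w(S)/\sqrt k$, for all subgaussian factors.

With Gaussian factors, every loading rule $P=f(B^TB)$ gives a rotation invariant $\Delta$. Theorem B.1 treats all such matrices whose spectrum is not dominated by a few eigenvalues. To leading order, the largest error of the traceless part on $T\subset S\times S$ is $\gamma_0(T)$ times a number that depends only on the spectrum. Corollary B.2 gives the values
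$$\gamma_0(T)\sqrt{\frac1k+\frac3{k+d}}\quad\text{(RFM)},\qquad \gamma_0(T)\sqrt{\frac1k-\frac1n}\quad\text{(least squares)}.\tag{7}$$
The *least-squares model* is $\sqrt{n/k}$ times the orthogonal projection onto the span of the $k$ centered Gaussian factors. No unbiased, data-independent linear model with $k$ factors does better in the worst case over data with a given covariance matrix.

## 3 Application to the dimensions of the Russell 3,000 data

TLV study $N=1591$ time-series of length $d=3305$. The effective numbers of factors in (7) are then as follows.

| $k$ | RFM | Least squares |
|---|---|---|
| 100 | 92 | 103 |
| 500 | 359 | 589 |
| 1000 | 589 | 1434 |

Omitting orthogonalization costs little at 100 factors. At 1000 factors, the RFM has the same leading-order error as least squares with 500.

For $k=1000$, inequality (5) guarantees with probability 95% that all 1,266,436 variances and covariances have relative error below $0.43$. A union bound based on (1) needs about $10^9$ factors for the same guarantee.

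## 4 Universality

The leading terms of (3) depend on the distribution of the factors only through $\kappa$. By (2) and Corollary A.2, even this dependence disappears when $\sum_mu_m^4$ is small for every normalized series, that is, when no few dates carry much of its variance. For such data, the universality observed by TLV is a theorem.

Their four i.i.d. models are the Gaussian, coin-flipping, sparse and uniform ones, with $\kappa=0,-2,0,-6/5$. All four obey (6) for all data.

For series dominated by a few jumps, the kurtosis enters at leading order, however large $k$ and $d$ are. The expectation that higher cumulants are always subdominant is therefore false (Remark A.3).

## 5 Discussion

To leading order, the accuracy of a random factor model separates into an effective number of factors and a Gaussian supremum determined by the data. The condition $\ln N=o(k)$ covers the whole range in which the right-hand side of (6) tends to zero.

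We have not computed the constants $C$. We do not claim that the exponent $2/3$ in (3), or the logarithmic rate in Theorem B.1, is optimal. The leading constant for arbitrary sets is proved only under rotation invariance, and Remark B.3 shows that some such assumption is needed. The row- and column-normalized models of TLV have dependent entries and lie outside Theorem A.1.

## Appendix A. Accuracy with subgaussian factors

Constants in this appendix depend only on $K$.

**Theorem A.1.** *Let $k\ge1$, $d\ge4$, $t\ge1$, and let $P$ be as in Section 2.2.*

1. *If $T$ is a finite set of pairs and $t+\ln|T|\le k$, then (3) holds with probability at least $1-Ce^{-t}$.*
2. *Consider a sequence of models and pairs with $K$ fixed, $k\to\infty$, $d$ arbitrary and $\tau$ bounded away from zero. Then $\sqrt{k_*}\,\Delta(u,v)/\tau$ converges in law to $N(0,1)$. If $\varepsilon\to0$ and $k\varepsilon^2\to\infty$, then (4) holds.*
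3. *If $S$ is a subset of the unit ball of $H$ and $\bar w:=w(S)+\sqrt t\le\sqrt k$, then $\sup_{u,v\in S}|\Delta(u,v)|\le C\bar w/\sqrt k$ with probability at least $1-Ce^{-t}$.*
4. *If $B$ is Gaussian, then (5) holds for all non-zero $u,v\in H$.*

Given unit vectors $u_1,\dots,u_N\in H$ with $N\ge2$, let $\rho_{ij}=u_i\cdot u_j$, and let $\hat\rho_{ij}$ be the sample correlation of $Pu_i$ and $Pu_j$. Put
$$\mathcal E=\max_{i<j}|\hat\rho_{ij}-\rho_{ij}|,\qquad \mathcal G=\mathbb E\max_{i<j}\Big|G(u_i,u_j)-\frac{\rho_{ij}}2\big(G(u_i,u_i)+G(u_j,u_j)\big)\Big|.$$
Let $\mathcal G_0$ be the same quantity for $G_0$. It depends only on the correlation matrix.

**Corollary A.2.**

1. *If $t\ge1$ and $p=t+\ln N\le ck$, then with probability at least $1-Ce^{-t}$,*
$$\big|\mathcal E-\mathcal G/\sqrt{k_*}\big|\le C\sqrt{t/k}+C(p/k)^{2/3}.$$
2. *We have $|\mathcal G-\mathcal G_0|\le C\sqrt{\ln N}\,\max_i\big(\sum_mu_{im}^4\big)^{1/2}$.*
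3. *If $\kappa\le0$, $N\to\infty$ and $\ln N=o(k)$, then (6) holds with probability tending to one. It holds with equality if the $u_i$ are orthogonal.*

*Proof of the Corollary.* Apply item 1 of the Theorem to the pairs $(\pm u_i,u_j)$. With probability at least $1-Ce^{-t}$, all $|\Delta(u_i,u_j)|$ are at most $C\sqrt{p/k}\le1/2$. For two series $u,v$ with correlation $\rho$, Taylor's formula then gives
$$\hat\rho-\rho=\Delta(u,v)-\tfrac\rho2\big(\Delta(u,u)+\Delta(v,v)\big)+O(p/k).$$
For any symmetric form $\Delta$, the linear part equals $\Delta(x_+,x_-)$, where
$$x_\pm=\tfrac12\big[\sqrt{1-\rho}\,(u+v)\pm\sqrt{1+\rho}\,(u-v)\big].$$
These vectors are orthogonal and have squared length $1-\rho^2$. Applying the Theorem to the pairs $(\pm x_+,x_-)$ proves item 1.

One of $G,G_0$ is distributed as the other plus an independent diagonal matrix with $N(0,|\kappa_*|)$ entries. This matrix adds to each variable in $\mathcal G$ a centered Gaussian of variance at most $4|\kappa_*|\max_i\sum_mu_{im}^4$. Item 2 follows.

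If $\kappa\le0$, then $\operatorname{Var}G(x_+,x_-)\le1$. Hence $\mathcal G\le\sqrt{2\ln N^2}=2\sqrt{\ln N}$.

Suppose now that the $u_i$ are orthogonal. The variables $G_0(u_i,u_j)$, $i<j$, are independent standard Gaussians. Also $\sum_iu_{im}^2\le1$ for each $m$, so $\sum_{i,j}\sum_mu_{im}^2u_{jm}^2\le N$. Thus all but $N^{3/2}$ pairs satisfy $\sum_mu_{im}^2u_{jm}^2\le N^{-1/2}$. On these pairs the added diagonal matrix changes the expected maximum by $o(1)$. Therefore $\mathcal G\ge(2-o(1))\sqrt{\ln N}$. Item 1 with $t=\sqrt{\ln N}$ now gives item 3. ∎

*Proof of the Theorem.* We write $\Delta$ as a martingale over the factors and show that its conditional covariances are almost deterministic. We then replace its increments by Gaussian ones. Lindeberg replacement and smoothing of a maximum are established methods (Chatterjee, 2005, 2006; Chernozhukov et al., 2013). Here they are applied to the Laplace transform.

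Put $\ell=k+d$, and let $\xi_j\in H$ be the $j$th row of $B$ after centering. We write $\|\cdot\|_p$ for the $L^p$ norm and $\|\cdot\|_{\psi_1}$ for the subexponential norm. The following bounds are standard (Vershynin, 2018, Chapters 2, 4 and 6):
$$\|(\xi_j\cdot x)(\xi_j\cdot y)\|_{\psi_1}\le C|x||y|,\qquad \big\||\xi_j|^2-n\big\|_4\le C\sqrt d,\qquad \mathbb P[\Omega^c]\le2e^{-\ell}.$$
Here $\Omega=\{\|B\|^2\le C_0\ell\}$, for a suitable constant $C_0\ge1$.

We also use Bernstein's inequality for martingales. If $\zeta_1,\dots,\zeta_k$ are martingale differences with conditional $\psi_1$ norms at most $s$, then
$$\Big\|\max_{j\le k}\Big|\sum_{i\le j}\zeta_i\Big|\Big\|_p\le Cs\big(\sqrt{kp}+p\big),\qquad p\ge1.\tag{A1}$$
This follows from Doob's inequality and the conditional bound $\mathbb Ee^{\lambda\zeta_j}\le e^{C\lambda^2s^2}$ for $|\lambda|\le c/s$.

**Step 1: a martingale.** All operators below act on $H$. Set
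$$Y_j=\xi_j\xi_j^T-I,\qquad M_j=\sum_{i\le j}Y_i,\qquad W=kI+M_k.$$
Then $\Pi Pu=aWu$ for $u\in H$, so $\Delta=a^2W^2-I$. Define
$$q_0(u,v;u',v')=(u\cdot u')(v\cdot v')+(u\cdot v')(v\cdot u'),\qquad q_1(u,v;u',v')=\sum_mu_mv_mu'_mv'_m .$$
Expanding fourth moments shows that the covariance of $Y_j(u,v)$ and $Y_j(u',v')$ is $q:=q_0+\kappa q_1$. The corresponding covariance for $G$ is $q_0+\kappa_*q_1$. Since $\Pi_{mm}=1-1/d$, the same expansion gives
$$\mathbb E\big[(|\xi_j|^2-n)\xi_j\xi_j^T\big]=\big(2+\kappa(1-1/d)\big)I.$$

Let $R_j$ be $(|\xi_j|^2-n)\xi_j\xi_j^T$ minus this mean. Then $Y_j^2=\nu I+(d-3)Y_j+R_j$. Consequently
$$M_j^2=j\nu I+\sum_{i\le j}\big[(d-3)Y_i+M_{i-1}Y_i+Y_iM_{i-1}+R_i\big],\tag{A2}$$
$$\Delta=\sum_{j\le k}a^2\big[(2k+d-3)Y_j+M_{j-1}Y_j+Y_jM_{j-1}+R_j\big].\tag{A3}$$

We truncate the summands in two ways. Replace $M_{j-1}$ by zero when $\|M_{j-1}\|>C_0\ell$. Replace $R_j$ by $R_j^\circ$, the centered version of $(|\xi_j|^2-n)\mathbf 1_{\{|\xi_j|^2\le C_0\ell\}}\xi_j\xi_j^T$. Call the truncated summands of (A3) $D_j$, and put $\Delta^\circ=\sum_jD_j$.

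The $D_j$ are martingale differences. Since $a^2=(k\ell)^{-1}(1+O(1/\ell))$, conditionally on the earlier rows,
$$\|D_j(x,y)\|_{\psi_1}\le C|x||y|/k.\tag{A4}$$
On $\Omega$ neither cutoff is active, so only the centering differs. Hölder's inequality gives $\|R_j-R_j^\circ\|\le C\sqrt d\,e^{-\ell/2}$ there. Hence
$$\|\Delta-\Delta^\circ\|\le C/k\quad\text{on }\Omega.\tag{A5}$$

**Step 2: conditional covariances.** Fix a finite $T$ and a number $p$ with $1+\ln|T|\le p\le k$. Put $\eta=\sqrt{p/k}$ and
$$\Sigma_j=(k\ell)^{-2}\big[(2k+d)^2q+(2j-1)d\,q_0\big].$$
This is a covariance matrix indexed by $T$, with entries $O(k^{-2})$. The identity $(2k+d)^2+kd=\ell(4k+d)$ gives
$$\sum_{j\le k}\Sigma_j=(q_0+\kappa_*q_1)/k_*.\tag{A6}$$
We claim that, with probability at least $1-Ce^{-p}$, for all $j\le k$ and all $(u,v),(u',v')\in T$,
$$\big|\operatorname{Cov}_{j-1}\big(D_j(u,v),D_j(u',v')\big)-\Sigma_j(u,v;u',v')\big|\le C\eta/k^2.\tag{A7}$$
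The subscript indicates conditioning on the first $j-1$ rows.

Fix $x,y\in H$ of bounded length and $z\in\mathbb R^d$ with $\sum_m|z_m|\le1$. On $\Omega$, outside an event of probability $Ce^{-3p}$, the following hold for all $j$:

- (a) $|M_j(x,y)|\le Ck\eta$.
- (b) $\sum_m|z_m|\,|(M_jx)_m|\,|(M_jy)_m|\le Ck^2\eta^2$.
- (c) $|M_jx\cdot M_jy-jd\,x\cdot y|\le Ck\ell\eta$.

Each follows from Markov's inequality in $L^{3p}$. For (a), use (A1). For (b), apply (A1) in $L^{6p}$ to $(M_jx)_m=M_j(\Pi e_m,x)$ and to $(M_jy)_m$, and then use the Cauchy–Schwarz and Minkowski inequalities. This avoids a union bound over $m$. For (c), apply (A1) to the truncated sum in (A2), whose increments have conditional $\psi_1$ norm at most $C\ell$. The change of centering and the term $j(\nu-d)$ contribute $O(k)$.

Now write $M=M_{j-1}$. When $\|M\|\le C_0\ell$,
$$a^{-2}D_j(u,v)=(2k+d-3)Y_j(u,v)+Y_j(Mu,v)+Y_j(u,Mv)+R_j^\circ(u,v).$$
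Expand the conditional covariance of two such sums.

*Terms containing $R_j^\circ$.* This summand has $L^2$ norm at most $C\sqrt d$, and the others have conditional $L^2$ norm at most $C\ell$. These terms are $O(\ell\sqrt d)=O(\ell^2\eta)$.

*Terms containing $M$ once.* The functional $x\mapsto q(x,v;u',v')$ is non-random and has bounded norm. By (a), these terms are $O(\ell k\eta)$.

*Terms containing $M$ twice.* By (a), (b) and (c),
$$\begin{aligned}q(Mu,v;Mu',v')&=(Mu\cdot Mu')(v\cdot v')+M(u,v')M(u',v)+\kappa\sum_mv_mv_m'(Mu)_m(Mu')_m\\&=(j-1)d\,(u\cdot u')(v\cdot v')+O(\ell^2\eta).\end{aligned}$$
The four terms of this kind add up to $2(j-1)d\,q_0+O(\ell^2\eta)$.

The remaining term is $(2k+d-3)^2q$. The total is $(k\ell)^2\Sigma_j+O(\ell^2\eta)$, and multiplying by $a^4$ gives (A7). For any two elements of $T$ we used a bounded number of instances of (a)–(c). Since $|T|^2\le e^{2p}$, a union bound proves the claim.

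**Step 3: replacement.** Let $Z_j\sim N(0,\Sigma_j)$ be vectors in $\mathbb R^T$, independent of each other and of $B$. By (A6), $Z=\sum_jZ_j$ has the law of $G/\sqrt{k_*}$ on $T$.

Let $\tilde D_j$ be $D_j$ restricted to $T$ if (A7) holds at step $j$ for all pairs, and let it be $Z_j$ otherwise. This choice depends only on the earlier rows. By (A5) and Step 2, $\tilde\Delta=\sum_j\tilde D_j$ satisfies
$$\mathbb P\big[\max_T|\Delta-\tilde\Delta|>C/k\big]\le Ce^{-p}.\tag{A8}$$

Put $F_\beta(x)=\beta^{-1}\ln\sum_{i\in T}e^{\beta x_i}$. We show that, for $0<|\lambda|\le\beta\le ck$,
$$\big|\ln\mathbb Ee^{\lambda F_\beta(\tilde\Delta)}-\ln\mathbb Ee^{\lambda F_\beta(Z)}\big|\le C|\lambda|\Big(\frac{\beta^2}{k^2}+\frac{\eta\beta}{k}\Big).\tag{A9}$$

Fix $j$. Condition on the first $j-1$ rows and on all $Z_i$ with $i\ne j$. This fixes $x=\sum_{i<j}\tilde D_i+\sum_{i>j}Z_i$. Let $\langle\cdot\rangle$ denote the average over $T$ with weights proportional to $e^{\beta x_i}$. Let $\zeta$ be either $\tilde D_j$ or $Z_j$, and set $y=\beta\zeta$ and $\theta=\lambda/\beta\in[-1,1]$. Then
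$$e^{\lambda F_\beta(x+\zeta)}=e^{\lambda F_\beta(x)}f(1),\qquad f(s)=\langle e^{sy}\rangle^\theta .$$

With $m_i=\langle y^ie^{sy}\rangle/\langle e^{sy}\rangle$, differentiation gives
$$f'''=\theta f\,\big[m_3+3(\theta-1)m_1m_2+(\theta-1)(\theta-2)m_1^3\big].$$
By the Hölder and Jensen inequalities, $|f'''|\le13|\theta|\langle e^{2|y|}\rangle\langle|y|^3e^{|y|}\rangle$ on $[0,1]$.

Each coordinate of $y$ is centered and has $\psi_1$ norm at most $C\beta/k$. For small $c$, Taylor's formula and Cauchy–Schwarz therefore give the conditional expectation
$$\mathbb Ef(1)=1+\frac\theta2\mathbb E\langle y^2\rangle+\frac{\theta(\theta-1)}2\mathbb E\big[\langle y\rangle^2\big]+O\big(|\theta|\beta^3/k^3\big),$$
and this is at least $1/2$.

The covariances of the two choices of $\zeta$ differ entrywise by at most $C\eta/k^2$. Hence the logarithms of the two values of $\mathbb Ef(1)$ differ by at most $C|\theta|(\beta^3/k^3+\eta\beta^2/k^2)$. This bound is non-random, so it also holds for the unconditional values of $\ln\mathbb Ee^{\lambda F_\beta(x+\zeta)}$. Summing over $j$ proves (A9).

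**Step 4: items 1 and 2.** Take $p=t+\ln|T|$ and $\beta=ck\eta^{2/3}$. Then $0\le F_\beta-\max\le p/\beta\le C\eta^{4/3}$. Write $\tau=\tau(T)$. Gaussian concentration gives $\ln\mathbb Ee^{\lambda(\max Z-\mathbb E\max Z)}\le\lambda^2\tau^2/(2k_*)$. With (A9), this yields
$$\ln\mathbb E\exp\Big[\lambda\Big(\max_T\tilde\Delta-\frac{\gamma(T)}{\sqrt{k_*}}\Big)\Big]\le\frac{\lambda^2\tau^2}{2k_*}+C|\lambda|\eta^{4/3},\qquad|\lambda|\le\beta.$$
Apply Markov's inequality with both signs of $\lambda$ and $|\lambda|=\min(\beta,\sqrt{2tk_*}/\tau)$. Outside probability $2e^{-t}$, the deviation is at most $\tau\sqrt{2t/k_*}+t/\beta+C\eta^{4/3}$. Together with (A8), this proves item 1.

For a single pair we have $F_\beta(x)=x$. Taking $\beta=|\lambda|$ in (A9) gives
$$\ln\mathbb Ee^{\lambda\tilde\Delta}=\frac{\lambda^2\tau^2}{2k_*}+O\Big(\frac{|\lambda|^3}{k^2}+\frac{\eta\lambda^2}k\Big).$$
With $p=\sqrt k$ and $\lambda=s\sqrt{k_*}/\tau$, this tends to $s^2/2$ for each real $s$. In view of (A8), the normal limit follows.

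For (4), take $p=k\varepsilon$, $b=k_*\varepsilon^2/\tau^2$ and $\lambda=sb/\varepsilon$. The right-hand side becomes $b(s^2/2+o(1))$. By the Gärtner–Ellis theorem, $\tilde\Delta/\varepsilon$ satisfies a large deviation principle with speed $b$ and rate $x^2/2$. Since $p/b\to\infty$ and $k\varepsilon\to\infty$, (A8) transfers it to $\Delta/\varepsilon$. This proves item 2.

**Step 5: item 3.** We use the majorizing measure theorem (Talagrand, 2014). A finite subset $S$ of a Euclidean space has partitions $\mathcal A_i$, $i\ge0$, into at most $2^{2^i}$ cells, such that
$$\sum_i2^{i/2}\operatorname{diam}\mathcal A_i(u)\le Cw(S)\quad\text{for all }u\in S.\tag{A10}$$
Here $\mathcal A_i(u)$ is the cell containing $u$.

By monotone approximation we may assume that $S$ is finite. Choose a point in each cell, and let $\pi_iu$ be the point chosen in $\mathcal A_i(u)$. Let $i_0\le i_1$ be the least integers with $2^{i_0}\ge t$ and $2^{i_1}\ge k$.

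Apply (A1) and (A4) in $L^{5\cdot2^i}$, and take a union bound over at most $2^{4\cdot2^i}$ quadruples of points at level $i$. Outside probability $Ce^{-t}$, we get $|\Delta^\circ(\pi_{i_0}u,\pi_{i_0}v)|\le C\sqrt{t/k}$ and, for $i_0<i\le i_1$,
$$|\Delta^\circ(\pi_iu,\pi_iv)-\Delta^\circ(\pi_{i-1}u,\pi_{i-1}v)|\le C\frac{2^{i/2}}{\sqrt k}\big(|\pi_iu-\pi_{i-1}u|+|\pi_iv-\pi_{i-1}v|\big).$$
By (A10) and (A5), $|\Delta(\pi_{i_1}u,\pi_{i_1}v)|\le C\bar w/\sqrt k$ on $\Omega$. In particular, $|aW\pi_{i_1}u|\le C$.

The remainders $h=u-\pi_{i_1}u$ have length at most $Cw(S)/\sqrt k$. They form a set of width at most $2w(S)$ and radius at most $2$. On such a set, the matrix deviation inequality of Liaw et al. (2017) gives $\sup_h\big||Bh|-\sqrt k|h|\big|\le C\bar w$ outside probability $2e^{-t}$. Thus $|aWh|\le a\|B\||Bh|\le C\bar w/\sqrt k$ on $\Omega$. Expanding $\Delta(u,v)=aWu\cdot aWv-u\cdot v$ proves item 3.

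**Step 6: item 4.** Let $B$ be Gaussian and $u\in H$ a unit vector. The component of $Wu$ along $u$ is $X=|Bu|^2\sim\chi^2_k$. Given $Bu$, the orthogonal component is $N(0,XI)$ in dimension $d-2$. Therefore
$$V:=1+\Delta(u,u)=\frac{X(X+X')}{k\ell},$$
where $X'\sim\chi^2_{d-2}$ is independent of $X$.

The beta variable $X/(X+X')$ is independent of $X+X'\sim\chi^2_{\ell-2}$. The moments of these two variables give, for $s>-\min(k/2,(\ell-2)/4)$,
$$\frac{\mathbb EV^{s+1}}{\mathbb EV^s}=\Big(1+\frac{2s}k\Big)\Big(1+\frac{4s}\ell\Big)\Big(1+\frac{2s}{\ell-2+2s}\Big).\tag{A11}$$

For integers $s\ge0$ this is at most $e^{2s/k_*}$, so $\mathbb EV^s\le e^{s(s-1)/k_*}$. Markov's inequality with $s=\lceil k_*x/2\rceil$ gives $\mathbb P[V\ge e^x]\le e^{-k_*x^2/4}$ for $x>0$.

For an integer $1\le i<k_*/2$, we have $2i<k$ and $6i<\ell$. At $s=-i$, (A11) is at least $(1-2i/k)(1-6i/\ell)\ge1-2i/k_*$. For $\varepsilon<1$ and $s=\lfloor k_*\varepsilon/2\rfloor$, it follows that
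$$\mathbb P[V\le1-\varepsilon]\le\prod_{i=1}^s\frac{1-\varepsilon}{1-2i/k_*}\le e^{-s\varepsilon+s(s+1)/k_*}\le e^{1/2}e^{-k_*\varepsilon^2/4}.$$
For $\varepsilon\ge1$ this probability is zero.

Finally, let $u,v$ be unit vectors, and let $e_\pm$ be unit vectors along $u\pm v$. Then $\Delta(u,v)=\frac{1+\rho}2\Delta(e_+,e_+)-\frac{1-\rho}2\Delta(e_-,e_-)$. A union bound proves (5), because $2(1+e^{1/2})<6$. ∎

**Remark A.3.** For $u=v=(e_1-e_2)/\sqrt2$ we have $\tau^2=2+\kappa_*/2$. If $\kappa>0$, item 2 and Fatou's lemma give $\liminf_{k\to\infty}k\operatorname{Var}\Delta(u,u)\ge2+4\kappa/9$. The variance bound $8/k$ behind (1) therefore fails, for large $k$, for every fixed subgaussian distribution with $\kappa\ge14$.

## Appendix B. Accuracy of rotation invariant models

Constants in this appendix are absolute. Let $S$ be a subset of the unit ball of $H$, let $T\subset S\times S$ be non-empty, and put $w=\max(1,w(S))$.

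**Theorem B.1.** *Let $\Lambda\ne0$ be a symmetric operator on $H$ with trace zero, and let $O$ be a Haar distributed orthogonal map of $H$. Put*
$$\sigma=\|\Lambda\|_{HS}/n,\qquad r=\|\Lambda\|_{HS}^2/\|\Lambda\|^2 .$$
*If $r\ge4w^2$, then*
$$\mathbb E\Big|\frac1\sigma\sup_T\,(O^T\Lambda O)(u,v)-\gamma_0(T)\Big|\le C\Big(1+\frac{w}{\ln(r/w^2)}\Big).$$

**Corollary B.2.** *Consider a sequence with $k<n$, $w\to\infty$, $w^2=o(\min(k,n-k))$ and $\liminf\gamma_0(T)/w>0$.*

1. *In the Gaussian RFM, $\sup_T\Delta$ divided by $\gamma_0(T)/\sqrt{k_*}$ tends to one in probability.*
2. *In the least-squares model, $\sup_T\Delta$ divided by $\gamma_0(T)\sqrt{1/k-1/n}$ tends to one in $L^1$.*
3. *Every random linear map $P$ of rank at most $k$ with $\mathbb E\Delta=0$ satisfies*
$$\sup_U\mathbb E\sup_T\Delta(Uu,Uv)\ge(1-o(1))\,\gamma_0(T)\sqrt{1/k-1/n},$$
*where $U$ ranges over the orthogonal maps of $H$.*

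The condition on $\gamma_0$ holds for $T=S\times S$ whenever $S=-S$ contains a unit vector $v$. Indeed, $\Pi G_0v$ has covariance $I+vv^T$ on $H$, so $\gamma_0(T)\ge w(S)$.

*Proof of the Corollary.* For item 1, put $\bar\lambda=\operatorname{tr}\Delta/n$. Given its spectrum, $\Delta-\bar\lambda I$ has the form required in the Theorem. Averaging the variance bound of TLV over an orthonormal basis gives $\mathbb E|\bar\lambda|\le\sqrt{8/k}$. This is negligible because $w\to\infty$.

Pass to a subsequence with $k/n\to y\in[0,1]$. By the Marchenko–Pastur moment formulas, $k^{-1}\operatorname{tr}(W/n)^2\to1+y$ and $k^{-1}\operatorname{tr}(W/n)^4\to(1+y)(1+5y+y^2)$ in probability. Hence
$$k\sigma^2=\frac{ka^4}{n^2}\Big(\operatorname{tr}W^4-\frac{(\operatorname{tr}W^2)^2}n\Big)\to\frac{1+5y+y^2}{1+y}-y=\frac{1+4y}{1+y}=\lim\frac k{k_*}.$$
On $\Omega$ we have $\|\Delta-\bar\lambda I\|\le Cn/k$. Thus $r\ge ck$ with probability tending to one, and the Theorem gives item 1.

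In the least-squares model, $\Delta$ has $k$ eigenvalues equal to $n/k-1$ and $n-k$ equal to $-1$. Its trace is zero, $\sigma^2=1/k-1/n$, and $r\ge\min(k,n-k)$. This gives item 2.

Item 3 extends the single-vector optimality of orthogonal projections (Skorski, 2021). The operator $Q=I+\Delta$ is positive semidefinite, has rank at most $k$, and satisfies $\mathbb E\operatorname{tr}Q=n$. The function
$$\Psi(Q)=\mathbb E_O\sup_T\,(O^TQO-I)(u,v)$$
is convex and invariant under conjugation. The left-hand side of item 3 is at least $\mathbb E\Psi(Q)$.

Diagonalize $Q$ with its non-zero eigenvalues among the first $k$ positions, and permute these positions uniformly at random. The mean of the resulting matrix is $n/k$ times a projection of rank $k$. By Jensen's inequality, $\mathbb E\Psi(Q)$ is at least the expected error of the least-squares model. Now apply item 2. ∎

*Proof of the Theorem.* Put $D=\Lambda/\|\Lambda\|_{HS}$ and $A=nO^TDO=O^T\Lambda O/\sigma$. Then $\|D\|=r^{-1/2}$ and $4\le r\le n$. Identify $H$ with $\mathbb R^n$, and write $G$ for the compression of $G_0$ to $H$. By dominated convergence we may assume that $T$ is finite.

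We reduce the supremum to a maximum of fewer variables with non-random shifts. De et al. (2024) introduced such a reduction for Gaussian processes; see also Nadimpalli (2026). The additional point here is that the same shifts work for $A$ and for $G$.

**Step 1: rough bounds.** Let $\vartheta=g/|g|$, and let $J$ be symmetric and traceless. Then $nJ(\vartheta,\vartheta)=\mathbb E[J(g,g)\mid\vartheta]$. The Jensen and Hanson–Wright inequalities bound its $L^p$ norm by $C(\sqrt p\|J\|_{HS}+p\|J\|)$. Take $J=D$ and $J=D^2-I/n$, and polarize. For every pair $(x,y)$ and $1\le p\le4r$, this gives
$$\|A(x,y)\|_p\le C\sqrt p,\qquad\|n^{-1}A^2(x,y)-x\cdot y\|_p\le C\sqrt{p/r}.\tag{B1}$$

Next, let $S'$ have radius at most $\delta$ and width at most $2w$. We claim that
$$\mathbb E\sup_{h,h'\in S'}|A(h,h')|+\mathbb E\sup_{h,h'\in S'}|G(h,h')|\le C\big(\delta w+w^2/\sqrt r\big).\tag{B2}$$
For a matrix $\Xi$ with i.i.d. standard Gaussian entries, Chevet's inequality states that
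$$\mathbb E\sup_{x\in S_1,\,y\in S_2}|x\cdot\Xi y|\le w(S_1)\operatorname{rad}S_2+w(S_2)\operatorname{rad}S_1 .$$
This handles $G$, which is distributed as $(\Xi+\Xi^T)/\sqrt2$. For $A$ we use a polar decomposition as in Tropp (2012), followed by decoupling as in van Handel (2017).

Write $\Xi=RO$, where $R=(\Xi\Xi^T)^{1/2}$ is independent of $O$. For $J=e_1e_2^T+e_2e_1^T$, symmetry under sign changes gives $\mathbb E[RJR]=\alpha J$, with $\alpha=\mathbb E[R_{11}R_{22}+R_{12}^2]$. The law of $R$ is invariant under conjugation, and the conjugates of $J$ span the traceless symmetric matrices. Hence $\mathbb E[\Xi^TD\Xi\mid O]=(\alpha/n)A$. Moreover, $R_{ii}\ge(\Xi\Xi^T)_{ii}/\|\Xi\|$, so $\alpha\ge cn$. By Jensen's inequality it suffices to bound $\Xi^TD\Xi$ in place of $A$.

This matrix has mean zero. Subtract an independent copy, and substitute $(\Xi\pm\Xi')/\sqrt2$ for the two Gaussian matrices. The expected supremum is then at most
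$$2\,\mathbb E\sup_{h,h'}|\Xi'h\cdot D\Xi h'|\le4w\,\mathbb E\operatorname{rad}(D\Xi S')+2\delta\,\mathbb E\,w(D\Xi S').$$
Chevet's inequality gives $\mathbb E\operatorname{rad}(D\Xi S')\le\delta+2w/\sqrt r$. Also $\mathbb E\,w(D\Xi S')=w(S')\,\mathbb E|Dg|\le2w$. This proves (B2).

**Step 2: finite families.** Take pairs $(x_i,y_i)$ and real numbers $m_i$, $i\le L$, and let $1+\ln L\le p\le r$. Put $X_i=A(x_i,y_i)$, $Z_i=G(x_i,y_i)$ and $\gamma'=\mathbb E\max_i(Z_i+m_i)$. We claim that
$$\mathbb E\big|\max_i(X_i+m_i)-\gamma'\big|\le C+Cp^{3/4}r^{-1/4}.\tag{B3}$$

We use infinitesimal rotations, as do Meckes and Meckes (2020). For $l<m$, let $\partial_{lm}$ be the derivative along conjugation by $\exp s(e_le_m^T-e_me_l^T)$. Since $\operatorname{tr}A=0$, direct multiplication gives $\sum_{l<m}\partial_{lm}^2A=-2nA$. Invariance of the law of $A$ permits integration by parts. For smooth $\phi$ we obtain
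$$\mathbb E[X_i\phi(X)]=\sum_j\mathbb E\Big[\Theta_{ij}\frac{\partial\phi}{\partial X_j}\Big],\qquad\Theta_{ij}=\frac1{2n}\sum_{l<m}\partial_{lm}X_i\,\partial_{lm}X_j .$$
With $J_i=(x_iy_i^T+y_ix_i^T)/2$, we have $\partial_{lm}X_i=-2(AJ_i-J_iA)_{lm}$. Therefore
$$\Theta_{ij}=\frac2n\big[\operatorname{tr}(A^2J_iJ_j)-\operatorname{tr}(AJ_iAJ_j)\big],\qquad\text{while}\quad\mathbb E[Z_iZ_j]=2\operatorname{tr}(J_iJ_j).$$
By (B1), the difference has $L^{2p}$ norm at most $C(\sqrt{p/r}+p/n)\le C\sqrt{p/r}$. Since $L^2\le e^{2p}$, it follows that $\mathbb E\max_{i,j}|\Theta_{ij}-\mathbb E[Z_iZ_j]|\le C\sqrt{p/r}$.

Take $Z$ independent of $X$, and differentiate $\mathbb E\Phi(\sqrt sX+\sqrt{1-s}Z)$ in $s$. Integration by parts in both vectors gives
$$|\mathbb E\Phi(X)-\mathbb E\Phi(Z)|\le C\sqrt{p/r}\,\sup_x\sum_{i,j}\Big|\frac{\partial^2\Phi}{\partial x_i\partial x_j}\Big|.$$
Choose $\Phi(x)=\big[\beta^{-2}+(F_\beta(x+m)-\gamma')^2\big]^{1/2}$. The sum of second derivatives is at most $3\beta$, and $\Phi$ is within $p/\beta$ of $|\max_i(x_i+m_i)-\gamma'|$. The Gaussian maximum has variance at most $2$. Taking $\beta=(pr)^{1/4}$ proves (B3).

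**Step 3: one cell.** Fix a pair $(x,y)$ and a finite set of couples $(h,h')$, where $h,h'\in S-S$ have length at most $\delta$. Put
$$f(A)=\max_{(h,h')}\big[A(h,y)+A(x,h')\big].$$
We claim that, for $1\le p\le r$,
$$\|f(A)-\mathbb Ef(G)\|_p+\|f(G)-\mathbb Ef(G)\|_p\le C\big(\delta\sqrt p+w\sqrt{p/r}\big).\tag{B4}$$
Gaussian concentration bounds the second term by $C\delta\sqrt p$. It remains to couple $f(A)$ with $f(G)$.

Let $V$ be a plane containing $x$ and $y$. The value $f(A)$ depends only on the blocks $A_V:V\to V$ and $Q:V\to V^\perp$ of $A$. Let $G_V$ and $Q'$ be the corresponding blocks of $G$. The block $Q'$ has i.i.d. standard Gaussian entries.

Both laws are invariant under orthogonal maps of $V^\perp$. We can therefore realize
$$Q=U(Q^TQ)^{1/2},\qquad Q'=U(Q'^TQ')^{1/2}$$
with a single uniformly distributed isometry $U:V\to V^\perp$, independent of $A_V$, $G_V$, $Q^TQ$ and $Q'^TQ'$.

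We have $Q^TQ=(A^2)_V-A_V^2$. By (B1), the $L^p$ norm of $\|Q^TQ-nI\|$ is at most $Cn\sqrt{p/r}$. Bernstein's inequality gives the same bound for $Q'$. Since $|\sqrt z-\sqrt n|\le|z-n|/\sqrt n$, the variable
$$\chi=\big\|(Q^TQ)^{1/2}-(Q'^TQ')^{1/2}\big\|$$
satisfies $\|\chi\|_p\le C\sqrt{np/r}$. Furthermore,
$$|f(A)-f(G)|\le2\delta\big(\|A_V\|+\|G_V\|\big)+2\chi\sup_h|U^Th|,$$
where $h$ runs over all vectors occurring in the couples.

The first term has $L^p$ norm at most $C\delta\sqrt p$. Each of the two columns of $U$ is distributed as $g'/|g'|$, with $g'$ standard Gaussian in $V^\perp$. Jensen's inequality in $|g'|$ and Gaussian concentration give
$$\big\|\sup_h|U^Th|\big\|_p\le C(w+\delta\sqrt p)/\sqrt n.$$
Since $U$ and $\chi$ are independent, (B4) follows.

**Step 4: choice of scale.** Put $\eta=w/\sqrt r\le1/2$ and $\lambda=\ln(1/\eta)$. If $\eta$ exceeds a small absolute constant, the Theorem follows from (B2) with $S'=S$. Assume therefore that $\eta$ is small.

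Apply (A10) to $T\subset H\times H$, which has width at most $2w$. There are at least $c\lambda$ levels $i$ with
$$w^2\le2^i\le w^2\eta^{-1/2}.$$
Each point of $T$ therefore lies, at one of these levels, in a cell with $2^{i/2}\operatorname{diam}\le Cw/\lambda$. Call such cells good. They cover $T$, and their diameters are at most $C/\lambda$.

In each good cell $\mathcal C$, choose a point $(x_{\mathcal C},y_{\mathcal C})$ and write the points of the cell as $(x_{\mathcal C}+h,y_{\mathcal C}+h')$. Let $f_{\mathcal C}$ be the corresponding function from Step 3, and set $m_{\mathcal C}=\mathbb Ef_{\mathcal C}(G)$.

For a good cell of level $i$, apply (B4) with $p=2^{i+1}\le2r\eta^{3/2}$. It gives $\|f_{\mathcal C}(A)-m_{\mathcal C}\|_p\le b$, where $b=Cw/\lambda$. For $s\ge2$, Markov's inequality yields
$$\mathbb P\big[\max_{\mathcal C}|f_{\mathcal C}(A)-m_{\mathcal C}|>sb\big]\le\sum_{i\ge0}(2/s^2)^{2^i}\le Cs^{-2}.$$
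The maximum thus has expectation at most $Cb$.

Now expand $A(x+h,y+h')$ in each good cell. By (B2) with $\delta=C/\lambda$, the terms $A(h,h')$ contribute at most $C(w/\lambda+w\eta)$ in expectation, uniformly over the cells. Hence
$$\mathbb E\Big|\sup_TA-\max_{\mathcal C}\big(A(x_{\mathcal C},y_{\mathcal C})+m_{\mathcal C}\big)\Big|\le Cw/\lambda .$$
The same argument applies to $G$, with the same shifts. For this family, therefore, $|\gamma'-\gamma_0(T)|\le Cw/\lambda$.

Finally, the number $L$ of good cells satisfies $1+\ln L\le p:=3w^2\eta^{-1/2}\le r$. The right-hand side of (B3) is then at most $C+Cw\eta^{1/8}\le C+Cw/\lambda$. Adding the three estimates proves the Theorem. ∎

**Remark B.3.** Item 1 of Corollary B.2 fails for coin-flipping factors. Take $d=2L+2$ and $f_m=(e_{2m+1}-e_{2m+2})/\sqrt2$ for $0\le m\le L$. Let $T$ consist of the pairs $(f_0,\delta f_m)$, $m\ge1$, with $\delta=k^{1/4}/\sqrt{2\ln L}$.

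For fixed $k$ and $L\to\infty$, we have $\gamma(T)=\gamma_0(T)\to k^{1/4}$, and $w$ is of the same order. But $|aWf_m|^2\le a^2\cdot kd\cdot2k\le Ck$, so $|\sup_T\Delta|\le Ck\delta\to0$. Letting $L$ grow fast enough with $k$ gives the counterexample. Thus $\ln|T|$ in (3) cannot in general be replaced by the squared width.

## References

Bai, Z. D., Miao, B. Q. and Pan, G. M. (2007). On asymptotics of eigenvectors of large sample covariance matrix. *Ann. Probab.* 35.

Bloemendal, A., Erdős, L., Knowles, A., Yau, H.-T. and Yin, J. (2014). Isotropic local laws for sample covariance and generalized Wigner matrices. *Electron. J. Probab.* 19.

Cai, T. T. and Jiang, T. (2012). Phase transition in limiting distributions of coherence of high-dimensional random matrices. *J. Multivariate Anal.* 107.

Cai, T. T., Jiang, T. and Li, X. (2019). Asymptotic analysis for extreme eigenvalues of principal minors of random matrices. arXiv:1905.08757.

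Chatterjee, S. (2005). An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

Chatterjee, S. (2006). A generalization of the Lindeberg principle. *Ann. Probab.* 34.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* 41.

De, A., Nadimpalli, S., O'Donnell, R. and Servedio, R. (2024). Sparsifying suprema of Gaussian processes. arXiv:2411.14664.

Dong, Z., Jiang, T., Pham, T. and Yao, J. (2026). Extreme principal minors of Wishart and deformed GOE matrices. arXiv:2608.13154.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.* 1317.

Han, Q. (2022). Exact spectral norm error of sample covariance. arXiv:2207.13594.

Liaw, C., Mehrabian, A., Plan, Y. and Vershynin, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets. *Lecture Notes in Math.* 2169.

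Meckes, E. and Meckes, M. (2020). Random matrices with prescribed eigenvalues and expectation values for random quantum states. *Trans. Amer. Math. Soc.* 373.

Nadimpalli, S. (2026). Optimal sparsification of Gaussian processes. arXiv:2606.19763.

Pan, G. M. and Zhou, W. (2008). Central limit theorem for signal-to-interference ratio of reduced rank linear receiver. *Ann. Appl. Probab.* 18.

Skorski, M. (2021). Random embeddings with optimal accuracy. arXiv:2101.00029.

Tadić, T., Becker, C. and Neville, J. (2024). Node similarities under random projections: limits and pathological cases. arXiv:2404.10148.

Talagrand, M. (2014). *Upper and Lower Bounds for Stochastic Processes.* Springer.

Tanskanen, A. J., Lukkarinen, J. and Vatanen, K. (2016). Random selection of factors preserves the correlation structure in a linear factor model to a high degree. arXiv:1604.05896.

Tropp, J. A. (2012). A comparison principle for functions of a uniformly random subspace. *Probab. Theory Related Fields* 153.

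van Handel, R. (2017). Structured random matrices. In *Convexity and Concentration.* Springer.

Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.
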